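\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{\textbf{The Exact Growth Condition on Strings and Weights in Dynamic String-Averaging Projection Methods}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic string-averaging projection (DSAP) methods converge in norm for boundedly regular convex feasibility problems, and are resilient to bounded perturbations, when the strings have bounded length and the weights stay away from zero. We determine how far these two restrictions can be relaxed. Let the strings of iteration $k$ have length at most $q_k\uparrow\infty$ and weight at least $\Delta_k$. Convergence is guaranteed for all finite boundedly regular families if and only if $\sum_k\Delta_kq_k^{-s}=\infty$ for every $s<1$, and the same holds for perturbation resilience. For $m$ sets, divergence of the series at $s=1-2/m$ suffices, while its convergence at $s=1-c_0(\log m)/m$, with $c_0$ an absolute constant, permits a counterexample made of linear subspaces. Thus the classical quasi-cyclic condition can be weakened for each $m$, but cycles of length $k^{1+\varepsilon}$ can destroy norm convergence for every $\varepsilon>0$.
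\end{abstract}

\textbf{2020 Mathematics Subject Classification (MSC)}: 65K10, 90C25, 47H09, 46C05

\section{Introduction}

Let $C_1,\dots,C_m$, $m\ge2$, be closed convex subsets of a real Hilbert space $H$ with
\begin{equation}
C:=\cap_{i=1}^mC_i\neq\emptyset .
\end{equation}
The \textit{convex feasibility problem} asks for a point of $C$. The \textit{string-averaging projection methods} of Censor, Elfving and Herman \cite{ceh} project successively along several strings of sets and average the end-points. Censor and Zaslavski \cite{cz} let the strings and weights change from one iteration to the next. They proved that the resulting \textit{dynamic string-averaging projection} (DSAP) \textit{method} converges in norm when the sets are boundedly regular, and that it has the bounded perturbation resilience needed in superiorization \cite{cdh}. Their motive was to keep parallel processors busy by varying the strings freely. That freedom has two limits in \cite{cz}: all strings have length at most $\bar q$, and all weights are at least $\Delta>0$. Their iteration bound is proportional to $\bar q^{\,2}/\Delta$. Later work treats modular procedures \cite{rz}, linear rates \cite{brz}, infinitely many operators \cite{bc} and boundedness in the inconsistent case \cite{rc}.

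How long may the strings be? For sequential methods the classical answer is the \textit{quasi-cyclic} condition of Tseng and Bertsekas \cite{tb,tseng}: the $k$-th cycle may have length $q_k$ if $\sum_k1/q_k=\infty$. Tseng's argument rests on the Cauchy--Schwarz inequality, and for DSAP it leads to the sufficient condition $\sum_k\Delta_k/q_k=\infty$. No bound on the cycles is needed if every subfamily is boundedly regular \cite{b95}. When only the whole family is, some bound is needed. This follows from the divergent products of orthogonal projections of Paszkiewicz \cite{pasz}, Kopeck\'a and M\"uller \cite{km} and Kopeck\'a \cite{kop}; see also \cite{kp}. These constructions use very long words and, as far as we know, give no polynomial bound on the cycle lengths.

In this paper we close the gap. We prove that nondecreasing unbounded lengths $q_k$ and weights $\Delta_k$ guarantee convergence for all finite boundedly regular families if and only if
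\begin{equation}
\sum_{k=0}^\infty\Delta_k\,q_k^{-s}=\infty\quad\text{for every }s<1. \label{eq:crit}
\end{equation}
For example, with weights bounded below, lengths $k\log^{10}k$ are always safe although they are not quasi-cyclic, and lengths $k^{1.001}$ are not always safe. For $q_k=(k+1)^\gamma$ and $\Delta_k=(k+1)^{-\delta}$, where $\gamma>0$ and $\delta\ge0$, the condition reads $\gamma+\delta\le1$.

We also locate the threshold for a given number of sets. Let $\gamma_m$ be the supremum of the $\gamma$ for which lengths $(k+1)^\gamma$, with weights bounded below, are safe for $m$ sets. Our results give
\begin{equation}
1+\frac2m\le\gamma_m\le1+O\Big(\frac{\log m}{m}\Big)\qquad(m\to\infty). \label{eq:gamma}
\end{equation}
For bounded strings, we replace the factor $\bar q^{\,2}$ of \cite{cz} by $m^4\bar q^{\,1-2/m}$, and we show that the best possible exponent is at least $1-O((\log m)/m)$, even for a static method on linear subspaces.

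Behind both bounds is the question of how far a product of projections can move a point when the sum of the squared steps is small. Inequalities of this kind were studied by Sakai \cite{sakai} for quasi-periodic products and by Kirchheim, Kopeck\'a and M\"uller \cite{kkm} for lines. Projections onto $n$ different lines can turn a unit vector through a right angle with a loss of order $1/n$. This familiar device underlies the examples in \cite{hundal,pasz}. Our main construction achieves almost the same loss, in $n$ steps, with a number of subspaces that does not depend on $n$.

Section \ref{sec:method} describes the method and states the main theorem. Convergence and perturbation resilience are proved in Section \ref{sec:conv}. Section \ref{sec:rev} contains the construction, and Section \ref{sec:div} derives the counterexamples from it.

\section{The DSAP method with unbounded strings and vanishing weights}\label{sec:method}

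We follow the notation of \cite{cz}, and $\log$ denotes the logarithm to base $2$. We write $d(x,E)$ for the distance from $x$ to a set $E$, and $B(x,R)$ for a closed ball. The metric projection $P_i$ onto $C_i$ satisfies
\begin{equation}
\langle x-P_i(x),\,a-P_i(x)\rangle\le0\quad\text{for all }x\in H,\ a\in C_i. \label{eq:proj}
\end{equation}
A \textit{string} is a finite sequence $t=(t_1,\dots,t_n)$ in $\{1,\dots,m\}$, with repetitions allowed. Its length is $p(t)=n$. Given $x\in H$, put $x_0=x$, $x_j=P_{t_j}(x_{j-1})$ and
\begin{equation}
P[t](x):=x_n,\qquad \phi[t](x):=\sum_{j=1}^n\|x_j-x_{j-1}\|^2. \label{eq:orbit}
\end{equation}
Applying (\ref{eq:proj}) at each step gives, as in \cite{cz},
\begin{equation}
\|P[t](x)-z\|^2\le\|x-z\|^2-\phi[t](x)\quad\text{for all }z\in C. \label{eq:fejer}
\end{equation}

A finite set $\Omega$ of strings is \textit{fit} if every index occurs in one of its members. Let $\mathcal M$ consist of the pairs $(\Omega,w)$ with $\Omega$ fit, $w:\Omega\to(0,1]$ and $\sum_{t\in\Omega}w(t)=1$, and put $P_{\Omega,w}:=\sum_{t\in\Omega}w(t)P[t]$. A \textit{schedule} is a sequence $\{(\Omega_k,w_k)\}_{k=0}^\infty$ in $\mathcal M$. Throughout, $q_k\ge1$ and $\Delta_k\in(0,1]$ are given numbers. A schedule is \textit{admissible} if
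\begin{equation}
p(t)\le q_k\quad\text{and}\quad w_k(t)\ge\Delta_k\quad\text{for all }t\in\Omega_k \label{eq:adm}
\end{equation}
holds for all sufficiently large $k$. Finitely many exceptions are allowed because the same bounds will be applied to every $m$, and the first few may leave no room for a fit set.

The regularity assumption is the one used in \cite{cz}; see \cite[Definition 5.1]{bb}.

\begin{condition}[Bounded regularity]\label{cond}
If $\{y^k\}$ is a bounded sequence and $\max_id(y^k,C_i)\to0$, then $d(y^k,C)\to0$.
\end{condition}

If the $C_i$ are subspaces and $C_2=C_1^\perp$, then $C=\{0\}$ and the condition holds in the strong form
\begin{equation}
d(x,C)\le\sqrt2\,\max_id(x,C_i)\quad\text{for all }x\in H. \label{eq:linreg}
\end{equation}

\begin{algorithm}\label{alg}
\textbf{The DSAP method with bounded perturbations}

\textbf{Initialization}: choose $x^0\in H$, a schedule, numbers $\beta_k\ge0$ with $\sum_k\beta_k<\infty$, and a bounded sequence $\{v^k\}\subset H$.

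\textbf{Iterative step}: $x^{k+1}=P_{\Omega_k,w_k}(x^k+\beta_kv^k)$.
\end{algorithm}

The sequence is \textit{unperturbed} if all $\beta_k$ vanish. When $\Delta_k=1$, iteration $k$ consists of one string containing every index. Sequential projections with cycles of length at most $q_k$ are therefore a special case. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\{q_k\}$ be nondecreasing and unbounded. The following statements are equivalent.

(i) Condition (\ref{eq:crit}) holds.

(ii) For every Hilbert space, every finite family of closed convex sets with $C\ne\emptyset$ that satisfies Condition \ref{cond}, and every admissible schedule, all sequences generated by Algorithm \ref{alg} converge in norm to points of $C$.

(iii) For every finite family of closed subspaces of $\ell^2$ with $C_2=C_1^\perp$, and every admissible schedule, all unperturbed sequences generated by Algorithm \ref{alg} converge in norm.
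\end{theorem}

\section{Convergence analysis and perturbation resilience}\label{sec:conv}

The theorem of this section needs no monotonicity of $\{q_k\}$.

\begin{theorem}\label{thm:conv}
Let $C_1,\dots,C_m$ satisfy Condition \ref{cond}, let the schedule be admissible, and assume that
\begin{equation}
\sum_{k=0}^\infty\Delta_k\,q_k^{-(1-2/m)}=\infty. \label{eq:suff}
\end{equation}

(i) Every sequence generated by Algorithm \ref{alg} converges in norm to a point $x^*\in C$.

(ii) Suppose also that the sequence is unperturbed and that (\ref{eq:adm}) holds for all $k$. Let $z\in C$ and $R\ge\|x^0-z\|$. Let $\varepsilon,\delta>0$ be such that $x\in B(z,R)$ and $\max_id(x,C_i)\le\delta$ imply $d(x,C)\le\varepsilon/2$. If
\begin{equation}
\sum_{k<k_0}\Delta_k\,q_k^{-(1-2/m)}>m^4R^2/\delta^2, \label{eq:k0}
\end{equation}
then $\|x^k-x^*\|\le\varepsilon$ for all $k\ge k_0$.
\end{theorem}

The proof uses two lemmas. The first improves on the Cauchy--Schwarz inequality. The reason is that an orbit which passes close to all the sets it uses can move only slowly afterwards.

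\begin{lemma}\label{lem:disp}
Let $x_0,\dots,x_n$ be as in (\ref{eq:orbit}), and put $\lambda=\sum_j\|x_j-x_{j-1}\|$ and $\phi=\phi[t](x)$. If $t_1,\dots,t_{n-1}$ take at most $r\ge1$ distinct values, then
\begin{equation}
\max_j\|x_j-x_0\|\le(r+1)^2\big(\lambda^{r-1}\phi\big)^{1/(r+1)}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\lambda>0$, and we use induction on $r$. If $r=1$, only the first and the last step can be nonzero, so the left side is at most $\sqrt{2\phi}$.

Let $r\ge2$ and $u=(\lambda^{r-1}\phi)^{1/(r+1)}$. Each step has length at most $\min\{\lambda,\sqrt\phi\}\le u$. Read $t_1,\dots,t_{n-1}$ from left to right, and close a block as soon as it contains $r$ distinct values. The remaining entries, together with $t_n$, form the last block. In each block, all entries except the final one take at most $r-1$ values.

Let $\lambda_b$ and $\phi_b$ be the parts of $\lambda$ and $\phi$ that belong to block $b$. Let $\rho_b$ be the largest distance of the orbit during this block from the point at which the block starts. The induction hypothesis gives $\rho_b\le r^2(\lambda_b^{r-2}\phi_b)^{1/r}$. By H\"older's inequality,
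\begin{equation}
\sum_b\rho_b^{r/(r-1)}\le\big(r^{2r}\lambda^{r-2}\phi\big)^{1/(r-1)}.
\end{equation}
With $\rho:=r^2u^2/\lambda$ it follows that
\begin{equation}
\sum_{b:\,\rho_b>\rho}\rho_b\le\big(\rho^{-1}r^{2r}\lambda^{r-2}\phi\big)^{1/(r-1)}=r^2u.
\end{equation}
If all $\rho_b$ exceed $\rho$ we are done. Otherwise, let the first block with $\rho_b\le\rho$ start at $x_s$. Then $\|x_j-x_0\|\le r^2u$ for $j\le s$. If this is the last block, the rest of the orbit stays within $\rho_b\le\sqrt{\rho\lambda}=ru$ of $x_s$, and we are done again.

If it is not the last block, it contains every value $i$ taken by $t_1,\dots,t_{n-1}$. For each such $i$ there is therefore an $a_i\in C_i$ with $\|a_i-x_s\|\le\rho$. For $s<j<n$, inequality (\ref{eq:proj}) yields
\begin{align}
\|x_j-x_s\|^2-\|x_{j-1}-x_s\|^2&\le2\langle x_j-x_{j-1},x_j-x_s\rangle\nonumber\\
&\le2\langle x_j-x_{j-1},a_{t_j}-x_s\rangle\le2\rho\|x_j-x_{j-1}\|.
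\end{align}
Hence $\|x_j-x_s\|\le\sqrt{2\rho\lambda}=\sqrt2\,ru$ for these $j$. Adding the last step gives the bound $(r^2+\sqrt2\,r+1)u\le(r+1)^2u$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $(\Omega,w)\in\mathcal M$ satisfy $p(t)\le q$ and $w(t)\ge\Delta$ for all $t\in\Omega$. Then, for $x\in H$ and $z\in C$,
\begin{equation}
\|P_{\Omega,w}(x)-z\|^2\le\|x-z\|^2-\frac{\Delta}{m^4q^{1-2/m}}\max_id(x,C_i)^2.
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and a string $t\in\Omega$ that contains it. Cut $t$ just after the first occurrence of $i$, and apply Lemma \ref{lem:disp} with $r=m-1$. Since $\lambda\le\sqrt{q\phi}$, we obtain
\begin{equation}
d(x,C_i)^2\le m^4q^{1-2/m}\phi[t](x).
\end{equation}
By (\ref{eq:fejer}) and the convexity of the squared norm, $\|P_{\Omega,w}(x)-z\|^2\le\|x-z\|^2-\Delta\phi[t](x)$. The two inequalities give the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
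Put $y^k=x^k+\beta_kv^k$ and $\eta_k=\beta_k\|v^k\|$, so that $\sum_k\eta_k<\infty$. By (\ref{eq:fejer}),
\begin{equation}
\|x^l-z\|\le\|y^k-z\|+\sum_{j>k}\eta_j\quad\text{for all }l>k,\ z\in C. \label{eq:tail}
\end{equation}
Fix $z\in C$. Both sequences lie in some ball $B(z,R')$, and so $\|y^k-z\|^2\le\|x^k-z\|^2+2R'\eta_k$. Summing the inequalities of Lemma \ref{lem:step} gives
\begin{equation}
\sum_k\Delta_kq_k^{-(1-2/m)}\max_id(y^k,C_i)^2<\infty.
\end{equation}
By (\ref{eq:suff}) and Condition \ref{cond}, $d(y^k,C)\to0$ along a subsequence. For $k$ in this subsequence, use (\ref{eq:tail}) with $z$ the point of $C$ nearest to $y^k$. This shows that $\{x^l\}$ is a Cauchy sequence and that $d(x^l,C)\to0$, which proves (i).

In the situation of (ii), Lemma \ref{lem:step} and (\ref{eq:k0}) give an $l<k_0$ with $\max_id(x^l,C_i)\le\delta$. Since $x^l\in B(z,R)$, there is a $z'\in C$ with $\|x^l-z'\|\le\varepsilon/2$. All later iterates and their limit lie in $B(z',\varepsilon/2)$.
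\end{proof}

\section{Reversing a vector with few mirrors}\label{sec:rev}

All spaces in this section are finite-dimensional real Hilbert spaces. We work with reflections, because they can be substituted into one another without error. A \textit{reflection} is an operator $I-2Q$, where $Q$ is an orthogonal projection; equivalently, it is a self-adjoint orthogonal operator. Its \textit{mirror} is $\ker Q$.

\begin{definition}
A \texttt{reversal} consists of a space $V$, orthogonal projections $Q_1,\dots,Q_M$ on $V$, a unit vector $e$ and a word $(\tau_1,\dots,\tau_n)$ in $\{1,\dots,M\}$ such that the orbit
\begin{equation}
y_0=e,\qquad y_l=(I-2Q_{\tau_l})y_{l-1}
\end{equation}
ends at $y_n=-e$. Its \texttt{length} is $n$ and its \texttt{cost} is $\sum_l\|Q_{\tau_l}y_{l-1}\|^2$. For real $M,n,E$, we say that $\mathcal R(M,n,E)$ holds if there is a reversal with at most $M$ mirrors, length at most $n$ and cost at most $E$.
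\end{definition}

The cost is the sum of the squared distances from the orbit to the mirrors it uses. It is at least $1/n$, by the Cauchy--Schwarz inequality. Dividing a half-circle into $r=\lfloor n\rfloor$ equal arcs, with one mirror for each arc, costs $r\sin^2(\pi/(2r))$. Hence
\begin{equation}
\mathcal R(n,n,5/n)\quad\text{holds for all real }n\ge1. \label{eq:circle}
\end{equation}
A fixed number of mirrors does almost as well.

\begin{theorem}\label{thm:rev}
There is an $M_0$ such that, for every integer $M\ge M_0$ and every real $N\ge2^{M^3}$,
\begin{equation}
\mathcal R\big(M,N,N^{\varepsilon_M-1}\big)\quad\text{holds with}\quad\varepsilon_M:=10^4\,\frac{\log M}{M}.
\end{equation}
\end{theorem}

Here is the plan. Substituting a reversal into itself $K$ times, by tensor products, raises its length and cost to the power $K$, but needs $M^K$ mirrors. We shall manage with $O(K\log M)$ mirrors. The name of the mirror in use is stored in a weakly weighted auxiliary coordinate and is selected through its binary digits. Reading that coordinate is badly conditioned, which costs a fixed power of the original length. The essential point is that this price is paid once, and not at each of the $K$ levels.

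The idea of replacing many subspaces by words in a few is due to Paszkiewicz \cite{pasz}; see also \cite{km,kp}. A cost of the above form, which multiplies under substitution, also occurs in quantum query complexity \cite{by}.

The intermediate objects are paths in which each step is a reflection inside a subspace cut out by some members of a short list of constraints.

\begin{definition}\label{def:guided}
A \texttt{guided reversal} with parameters $(r,\kappa,\nu,\mathcal E)$ consists of:
\begin{itemize}
\item a space $X$, a linear map $S=(S_1,S_2):X\to F=F_1\oplus F_2$, and linear maps $D_1,\dots,D_r$ defined on $X$, with $\|S\|\le\kappa$ and $\|D_i\|\le\kappa$;
\item a path $x_0,x_1,\dots$ in $X$ with at most $\nu$ steps, from a unit vector $x_0$ to $-x_0$;
\item for each step $j$, an index $b_j\in\{1,2\}$ and a set $\Pi_j\subseteq\{1,\dots,r\}$.
\end{itemize}
With $Z_j:=\cap_{i\in\Pi_j}\ker D_i$, and $Z_j=X$ if $\Pi_j=\emptyset$, we require:

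(G1) $d(x,Z_j)\le\sum_{i\in\Pi_j}\|D_ix\|$ for all $x\in X$;

(G2) $x_{j-1},x_j\in Z_j$ and $S_{b_j}(x_{j-1}+x_j)=0$;

(G3) $\langle x_j-x_{j-1},z\rangle=\langle S_{b_j}(x_j-x_{j-1}),S_{b_j}z\rangle$ for all $z\in Z_j$;

(G4) $\sum_j\mu_j\le\mathcal E$, where $\mu_j:=\max\{\|Sx_{j-1}\|^2,\|Sx_j\|^2\}$.
\end{definition}

We prove three lemmas. The first performs one substitution. Note that $\kappa$ only doubles.

\begin{lemma}\label{lem:refine}
Let $\mathcal R(M,n,E)$ hold, with $M$ an integer, and put $\ell=\lceil\log(2M)\rceil$. Suppose that there is a guided reversal with parameters $(r,\kappa,\nu,\mathcal E)$, where
\begin{equation}
\kappa^2\ge\max\{2M+1,\;n/E\}. \label{eq:kappa}
\end{equation}
Then there is one with parameters $(r+2\ell+1,\,2\kappa,\,3n\nu,\,6E\mathcal E)$.
\end{lemma}

\begin{proof}
Let $V,Q_\tau,e,\tau_l,y_l$ describe the reversal. Write $y_l=\alpha_le+y_l^\perp$ with $y_l^\perp\in e^\perp$, and let $\pi_b$ be the orthogonal projection of $F$ onto $F_b$.

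\textit{The space.} Put $U=X\oplus(F\otimes e^\perp)$ and define
\begin{equation}
\Xi:U\to F\otimes V,\qquad\Xi(x,\eta)=Sx\otimes e+\eta.
\end{equation}
Then $\|\Xi\|\le\kappa$. Let $\Lambda=\{1,2\}\times\{1,\dots,M\}$, $\Lambda_0=\Lambda\cup\{0\}$ and $\theta=1/(\sqrt2\,\kappa)$. Let $X'$ be the space of pairs $(u,\xi)$, where $u\in U$ and $\xi=(\xi_\sigma)_{\sigma\in\Lambda_0}$ is a family in $F\otimes V$ with $\sum_\sigma\xi_\sigma=\Xi u$. We give $X'$ the Hilbert norm
\begin{align}
\|(u,\xi)\|^2&:=\|u\|^2-\theta^2\|\Xi u\|^2+\theta^2\sum_{\sigma\in\Lambda_0}\|\xi_\sigma\|^2\nonumber\\
&\ \ge\tfrac12\|u\|^2+\theta^2\sum_{\sigma\in\Lambda_0}\|\xi_\sigma\|^2. \label{eq:norm}
\end{align}
For $\sigma\in\Lambda_0$, let $J_\sigma u$ be the pair $(u,\xi)$ with $\xi_\sigma=\Xi u$ and all other components of $\xi$ zero. Each $J_\sigma:U\to X'$ is a linear isometry.

\textit{The maps.} For $\sigma=(b,\tau)\in\Lambda$ let $\widehat Q_\sigma=\pi_b\otimes Q_\tau$, which is an orthogonal projection. Define
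\begin{equation}
S_1'(u,\xi)=(\widehat Q_\sigma\xi_\sigma)_{\sigma\in\Lambda},\qquad
S_2'(u,\xi)=\frac{\theta}{\sqrt2}\Big(\sum_{\sigma\in\Lambda}\xi_\sigma-\xi_0\Big).
\end{equation}
By (\ref{eq:norm}) and (\ref{eq:kappa}), $\|S'\|^2\le\theta^{-2}+(2M+1)/2\le4\kappa^2$. We keep the old constraints in the form $D_i'((x,\eta),\xi)=D_ix$. Their norms are at most $\sqrt2\,\kappa$.

Give the elements of $\Lambda$ distinct binary codes of length $\ell$. Let $\mathcal A$ consist of $\{0\}$ and of the $2\ell$ subsets of $\Lambda$ obtained by prescribing one digit. For $A\in\mathcal A$ add the constraint
\begin{equation}
D_A'(u,\xi)=\kappa\theta\,(\xi_\sigma)_{\sigma\in A},
\end{equation}
whose norm is at most $\kappa$. For each $\sigma\in\Lambda$, both $\Lambda\setminus\{\sigma\}$ and $\Lambda_0\setminus\{\sigma\}$ are unions of members of $\mathcal A$. The constraints of the first union cut out
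\begin{equation}
Y_\sigma:=\{(u,\xi)\in X'\mid\xi_\omega=0\text{ for }\omega\notin\{0,\sigma\}\}.
\end{equation}
Those of the second union, together with the $D_i'$ for $i\in\Pi_j$, cut out
\begin{equation}
Z_{j,\sigma}:=J_\sigma\big(Z_j\oplus(F\otimes e^\perp)\big).
\end{equation}

We check (G1) for these subspaces. Let $A$ be either union. Given $(u,\xi)$, add all $\xi_\omega$, $\omega\in A$, to $\xi_\sigma$ and replace them by zero. This changes $(u,\xi)$ by a vector of squared norm
\begin{equation}
\theta^2\sum_{\omega\in A}\|\xi_\omega\|^2+\theta^2\Big\|\sum_{\omega\in A}\xi_\omega\Big\|^2\le\kappa^2\theta^2\sum_{\omega\in A}\|\xi_\omega\|^2,
\end{equation}
because $|A|+1\le2M+1\le\kappa^2$. The norm of the change is thus at most the sum of the norms of the new constraints involved, evaluated at $(u,\xi)$. For the first union the result lies in $Y_\sigma$. For the second it is $J_\sigma u$, where $u=(x,\eta)$, and its distance to $Z_{j,\sigma}$ is $d(x,Z_j)\le\sum_{i\in\Pi_j}\|D_ix\|$. This proves (G1) in both cases.

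\textit{The path.} Fix an old step $j$ and put
\begin{equation}
b=b_j,\quad c=\tfrac12(x_{j-1}+x_j),\quad h=\tfrac12(x_{j-1}-x_j),\quad g=S_bh\in F_b.
\end{equation}
By (G2), $S_bc=0$ and $g=S_bx_{j-1}$. The points
\begin{equation}
u_l=(c+\alpha_lh,\;g\otimes y_l^\perp)\in Z_j\oplus(F\otimes e^\perp)
\end{equation}
lead from $(x_{j-1},0)$ to $(x_j,0)$, and they satisfy
\begin{equation}
(\pi_b\otimes I)\,\Xi u_l=g\otimes y_l. \label{eq:signal}
\end{equation}
For each $l\ge1$ in turn, put $\sigma=(b,\tau_l)$ and make the three steps
\begin{equation}
J_0u_{l-1}\longrightarrow J_\sigma u_{l-1}\longrightarrow J_\sigma u_l\longrightarrow J_0u_l. \label{eq:three}
\end{equation}
The two outer steps use $S_2'$ and $Y_\sigma$. The middle step uses $S_1'$ and $Z_{j,\sigma}$. Doing this for all $j$ gives a path of at most $3n\nu$ steps from the unit vector $J_0(x_0,0)$ to its negative. The end-points of each step lie in the subspace assigned to it.

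For an outer step, $S_2'(J_0u+J_\sigma u)=0$ and $S_2'(J_\sigma u-J_0u)=\sqrt2\,\theta\,\Xi u$. For $z'=(u',\xi')\in Y_\sigma$, the definition of the norm gives
\begin{equation}
\langle J_\sigma u-J_0u,z'\rangle=\theta^2\langle\Xi u,\xi_\sigma'-\xi_0'\rangle=\langle S_2'(J_\sigma u-J_0u),S_2'z'\rangle.
\end{equation}
So (G2) and (G3) hold.

For the middle step, the only component of $S_1'J_\sigma u$ that can be nonzero is $\widehat Q_\sigma\Xi u$. By (\ref{eq:signal}),
\begin{equation}
\widehat Q_\sigma\Xi(u_{l-1}+u_l)=0,\qquad\widehat Q_\sigma\Xi(u_l-u_{l-1})=g\otimes(y_l-y_{l-1}).
\end{equation}
The first identity gives (G2). For $z\in Z_j$ the old (G3) says that $\langle h,z\rangle=\langle g,Sz\rangle$. Therefore, for $\eta\in F\otimes e^\perp$,
\begin{align}
\langle u_l-u_{l-1},(z,\eta)\rangle
&=(\alpha_l-\alpha_{l-1})\langle g,Sz\rangle+\langle g\otimes(y_l^\perp-y_{l-1}^\perp),\eta\rangle\nonumber\\
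&=\langle g\otimes(y_l-y_{l-1}),\Xi(z,\eta)\rangle\nonumber\\
&=\langle\widehat Q_\sigma\Xi(u_l-u_{l-1}),\widehat Q_\sigma\Xi(z,\eta)\rangle.
\end{align}
Since $J_\sigma$ is an isometry, this is (G3).

\textit{The cost.} The point $c+\alpha_lh$ lies on the segment between $x_{j-1}$ and $x_j$, and $\|g\|^2\le\mu_j$. Hence $\|\Xi u_l\|^2\le2\mu_j$. At each of the four points $x'$ in (\ref{eq:three}) we thus have
\begin{equation}
\|S_2'x'\|^2\le\theta^2\mu_j\le\mu_jE/n,\qquad\|S_1'x'\|^2\le\mu_j\|Q_{\tau_l}y_{l-1}\|^2.
\end{equation}
Summing over the three steps, over $l$ and over $j$ gives at most $6E\mathcal E$.
\end{proof}

The second lemma returns to ordinary reflections. It uses the dilation of Halmos \cite{halmos} and the device of computing, marking and uncomputing that goes back to Bennett \cite{bennett}.

\begin{lemma}\label{lem:convert}
If there is a guided reversal with parameters $(r,\kappa,\nu,\mathcal E)$, and $A\ge\max\{2,r,\kappa,\ln(4\nu)\}$ is an integer, then $\mathcal R(r+6,A^{20}\nu,A^{20}\mathcal E)$ holds.
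\end{lemma}

\begin{proof}
For $D\in\{D_1,\dots,D_r,S_1,S_2\}$ define commuting positive contractions on $X$ by
\begin{equation}
\Gamma_D=A^{-1}(D^*D)^{1/2},\qquad G_D=(I-\Gamma_D^2)^{1/2}.
\end{equation}
Put $c_j=\frac12(x_{j-1}+x_j)$ and $h_j=\frac12(x_{j-1}-x_j)$, and let $P_{Z_j}$ be the orthogonal projection onto $Z_j$. By (G2) and (G3), $\|h_j\|=\|S_{b_j}x_{j-1}\|$ and $P_{Z_j}S_{b_j}^*S_{b_j}h_j=h_j$. Hence
\begin{equation}
\sum_j\|h_j\|^2\le\mathcal E,\qquad P_{Z_j}G_{S_{b_j}}^2h_j=(1-A^{-2})h_j. \label{eq:eigen}
\end{equation}

\textit{A product that almost annihilates $h_j$.} Let $T_0$ be the product of the $G_{D_i}$, $i\in\Pi_j$, in some order. It fixes $Z_j$ pointwise and leaves $Z_j^\perp$ invariant. Apply its factors one by one to $x\in Z_j^\perp$. If $G_{D_i}$ is applied to the vector $x'$, put $a_i=\|\Gamma_{D_i}x'\|$. This factor lowers the squared norm by $a_i^2$ and moves $x'$ by at most $a_i$. Thus $\|\Gamma_{D_i}x\|\le\sum_la_l$ for each $i\in\Pi_j$, and (G1) gives
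\begin{equation}
\|x\|^2\le\Big(Ar\sum_la_l\Big)^2\le A^5\big(\|x\|^2-\|T_0x\|^2\big).
\end{equation}
Consequently $\|T_0^{8A^6}-P_{Z_j}\|\le\exp(-4A)$. The operator
\begin{equation}
T_j:=\big(T_0^{8A^6}G_{S_{b_j}}^2\big)^{A^3}
\end{equation}
is a product of at most $L:=9A^{10}$ factors $G_D$, each with $Dc_j=0$. By (\ref{eq:eigen}) and telescoping,
\begin{equation}
\|T_jh_j\|\le\big((1-A^{-2})^{A^3}+A^3\exp(-4A)\big)\|h_j\|\le2\exp(-A)\|h_j\|\le\frac{\|h_j\|}{2\nu}. \label{eq:kill}
\end{equation}

\textit{The mirrors.} On $V=X\oplus X^L$ consider the reflections
\begin{align}
R_D(x,z_1,z_2,\dots,z_L)&=(G_Dx+\Gamma_Dz_1,\;\Gamma_Dx-G_Dz_1,\;z_2,\dots,z_L),\nonumber\\
\Phi(x,z_1,\dots,z_L)&=(x,-z_1,\dots,-z_L).
\end{align}
The cyclic shift $\Theta$ of $z_1,\dots,z_L$ is a product of two involutive permutations of these coordinates, which are two more reflections. So far we have $r+5$ mirrors.

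Replace each factor $G_D$ of $T_j$ by $\Theta R_D$, and call the product $W_j$. If we start from $(x,0)$, the coordinate $z_1$ is zero whenever an $R_D$ is about to be applied. Hence the first coordinate of $W_j(x,0)$ is $T_jx$, that is, $\Phi W_j(x,0)=2(T_jx,0)-W_j(x,0)$. The operator $W_j^{-1}\Phi W_j$ is a word of at most $7L$ reflections, each of which fixes $(c_j,0)$. Since $x_{j-1}=c_j+h_j$ and $x_j=c_j-h_j$,
\begin{equation}
W_j^{-1}\Phi W_j(x_{j-1},0)=(x_j,0)+2W_j^{-1}(T_jh_j,0). \label{eq:sim}
\end{equation}

Apply these words successively to $e=(x_0,0)$. They are isometries. By (\ref{eq:kill}) and (\ref{eq:sim}), after word $j$ the orbit is within
\begin{equation}
\nu^{-1}\sum_i\|h_i\|\le\eta:=(\mathcal E/\nu)^{1/2}
\end{equation}
of $(x_j,0)$. During word $j$ it stays within $\|h_j\|+\eta$ of $(c_j,0)$, which lies on every mirror of that word. The cost is therefore at most $7L\sum_j2(\|h_j\|^2+\eta^2)\le28L\mathcal E$.

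The end-point $y$ is a unit vector with $\|y+e\|\le\eta$. One more reflection, with mirror $(y+e)^\perp$, sends $y$ to $-e$ at a cost of at most $\eta^2\le\mathcal E$. The resulting reversal has at most $r+6$ mirrors, length at most $8L\nu$ and cost at most $29L\mathcal E$. Finally, $29L\le A^{20}$.
\end{proof}

The third lemma combines the first two. It reduces the number of mirrors exponentially and changes the exponent only slightly.

\begin{lemma}\label{lem:power}
Let $K\ge1$ be an integer, $n\ge2^K$ and $\varepsilon\ge0$. If $\mathcal R(M,n,n^{\varepsilon-1})$ holds, then so does
\begin{equation}
\mathcal R\big(2K\log M+11K,\;N,\;N^{\varepsilon+200/K-1}\big),\quad\text{where }N=n^{K+100}.
\end{equation}
\end{lemma}

\begin{proof}
After discarding unused mirrors, we may assume that $M$ is an integer and $M\le n$. Take $X=F_1=F_2=\mathbb R$, $S_1=I$, $S_2=0$, no constraints, and the single step from $1$ to $-1$ with $b_1=1$. This is a guided reversal with parameters $(0,2n,1,1)$, and (\ref{eq:kappa}) holds for $E=n^{\varepsilon-1}$. Applying Lemma \ref{lem:refine} $K$ times, and using $2^K\le n$, gives parameters
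\begin{align}
r&\le K(2\log M+5),&\kappa&=2^{K+1}n\le n^3,\nonumber\\
\nu&=(3n)^K\le n^{K+2},&\mathcal E&=(6n^{\varepsilon-1})^K\le n^{(\varepsilon-1)K+3}.
\end{align}
Both $r$ and $\ln(4\nu)$ are at most $7\log^2n\le n^3$. Lemma \ref{lem:convert} therefore applies with $A=\lceil n^3\rceil\le n^4$. It yields a reversal with at most $2K\log M+11K$ mirrors, length at most $n^{K+82}\le N$ and cost at most
\begin{equation}
n^{(\varepsilon-1)K+83}=N^{-1}n^{\varepsilon K+183}\le N^{\varepsilon+200/K-1},
\end{equation}
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rev}]
Put $K=\lfloor M/(20\log M)\rfloor$. Choose $M_0\ge100$ so large that, for all $M\ge M_0$,
\begin{equation}
K\ge\frac{M}{40\log M},\qquad K+100\le\frac M2,\qquad\varepsilon_{M^2}\le\frac{203}{M}.
\end{equation}
We use induction on $\lfloor\log N\rfloor$, for all $M\ge M_0$ simultaneously. Let $\log N\ge M^3$ and $n=N^{1/(K+100)}$. Then $2M^2\le\log n\le\frac12\log N$. We claim that
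\begin{equation}
\mathcal R\big(M^7,n,n^{203/M-1}\big)\quad\text{holds}. \label{eq:inner}
\end{equation}
If $\log n\ge M^6$, this follows from the induction hypothesis for $M^2$ and $n$. Otherwise put $n_1=n^{1/(M+100)}\ge2^M$. By (\ref{eq:circle}), $\mathcal R(n_1,n_1,n_1^{3/M-1})$ holds. Apply Lemma \ref{lem:power} to it, with $M$ in the role of $K$. This gives (\ref{eq:inner}), because $2M\log n_1+11M\le2M^6+11M\le M^7$.

Now apply Lemma \ref{lem:power} to (\ref{eq:inner}). The number of mirrors is at most $14K\log M+11K\le M$, the length is at most $N$, and the exponent of the cost is
\begin{equation}
\frac{203}{M}+\frac{200}{K}-1\le\frac{203+8000\log M}{M}-1\le\varepsilon_M-1.
\end{equation}
This completes the induction.
\end{proof}

\section{Divergence of dynamic string-averaging with long strings}\label{sec:div}

We now turn reversals into DSAP sequences. Put
\begin{equation}
s_m:=1-c_0\frac{\log m}{m},\qquad c_0:=4\cdot10^4.
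\end{equation}
No attempt has been made to optimize $c_0$.

\begin{theorem}\label{thm:div}
For every sufficiently large $m$ the following statements hold.

(i) Let $\{q_k\}$ be nondecreasing and unbounded, and let $\sum_k\Delta_kq_k^{-s_m}<\infty$. Then there are closed subspaces $C_1,\dots,C_m$ of $\ell^2$ with $C_2=C_1^\perp$, an admissible schedule and a point $x^0$ for which the unperturbed sequence of Algorithm \ref{alg} has no norm convergent subsequence.

(ii) For every sufficiently large $\bar q$ there are subspaces $C_1,\dots,C_m$ of a finite-dimensional space with $C_2=C_1^\perp$, a string $t$ of length at most $\bar q$ that contains every index, and a unit vector $x^0$ such that
\begin{equation}
d\big(P[t]^k(x^0),C\big)\ge\tfrac12\quad\text{for all }k\le\bar q^{\,s_m}/16.
\end{equation}
\end{theorem}

All these families satisfy (\ref{eq:linreg}), so the slow convergence in (ii) is not due to a deteriorating regularity constant. The proof needs one observation: projections follow a cheap orbit of reflections.

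\begin{lemma}\label{lem:track}
Let the $C_i$ be closed subspaces, let $t=(t_1,\dots,t_n)$, and let $y_j=(2P_{t_j}-I)y_{j-1}$. Then, for every $x\in H$,
\begin{equation}
\|P[t](x)-y_n\|^2\le\|x-y_0\|^2+\sum_{j=1}^nd(y_{j-1},C_{t_j})^2.
\end{equation}
\end{lemma}

\begin{proof}
For an orthogonal projection $P$, the vector $Px-(2P-I)y$ is the orthogonal sum of $P(x-y)$ and $y-Py$. Apply this at each step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:div}]
Let $M=\lfloor(m-2)/3\rfloor$ and $s=s_m$. For large $m$ we have $M\ge\max\{M_0,m/4\}$ and $0<s\le1-\varepsilon_M$.

\textit{The subspaces.} Let $N_l\ge\max\{2^{M^3},2m\}$, $l=0,1,\dots$, be numbers to be chosen below. By Theorem \ref{thm:rev} there is a reversal in a space $V_l$, with projections $Q_{l,1},\dots,Q_{l,M}$, of length at most $N_l$ and cost at most $N_l^{-s}$. We take $Q_{l,\tau}=0$ if $\tau$ does not occur in its word.

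Let $\{e_l\}_{l\ge0}$ be orthonormal. Identify the initial vector of $V_l$ with $(e_l-e_{l+1})/\sqrt2$. Make the orthogonal complements of the initial vectors in the spaces $V_l$ orthogonal to each other and to all the $e_j$. The closed span $H$ of all these vectors and spaces is isometric to $\ell^2$. By construction, $V_l\perp e_j$ unless $j\in\{l,l+1\}$, and $V_l\perp V_{l'}$ if $|l-l'|\ge2$.

Let $C_1$ be the closed span of the $e_l$ with $l$ even, and let $C_2=C_1^\perp$. Add the $3M$ subspaces
\begin{equation}
C_{a,\tau}:=\bigcap_{l\equiv a\ (\mathrm{mod}\ 3)}(Q_{l,\tau}V_l)^\perp,\qquad a\in\{0,1,2\},\quad1\le\tau\le M,
\end{equation}
and as many copies of $H$ as are needed to have $m$ sets.

\textit{The strings.} Let $a\equiv l\pmod 3$. The reflection with mirror $C_{a,\tau}$ fixes $e_l+e_{l+1}$ and acts on $V_l$ as $I-2Q_{l,\tau}$. Hence the word of the $l$-th reversal, read in these mirrors, carries $e_l$ to $e_{l+1}$. The sum of the squared distances to the mirrors is at most $N_l^{-s}/2$.

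Let $t^l$ consist of all indices whose subspace contains $e_l$, followed by this word, followed by all indices whose subspace contains $e_{l+1}$. The added reflections do not move the orbit and cost nothing. Every index occurs in $t^l$, for the following reasons:
\begin{itemize}
\item each of $C_1$, $C_2$ and $H$ contains $e_l$ or $e_{l+1}$;
\item $C_{a,\tau}$ contains $e_l$ if $a\equiv l+1$, and contains $e_{l+1}$ if $a\equiv l+2$;
\item if $a\equiv l$, then either $\tau$ occurs in the word or $C_{a,\tau}$ contains $e_l$.
\end{itemize}
Let $\hat t^{\,l}$ be $t^l$ read backwards, followed by $t^l$. Both strings have length at most $2(N_l+2m)\le4N_l$. By Lemma \ref{lem:track}, for all $x\in H$,
\begin{align}
\|P[t^l](x)-e_{l+1}\|^2&\le\|x-e_l\|^2+N_l^{-s},\label{eq:go}\\
\|P[\hat t^{\,l}](x)-e_{l+1}\|^2&\le\|x-e_{l+1}\|^2+N_l^{-s}.\label{eq:stay}
\end{align}

\textit{Statement (ii).} Carry out the construction with $l=0$ only, in the span of $e_0$, $e_1$ and $V_0$, with $N_0=\bar q/4$. Take $t=\hat t^{\,0}$ and $x^0=e_1$. By (\ref{eq:stay}), $\|P[t]^k(x^0)-e_1\|^2\le4k\bar q^{\,-s}\le1/4$ for $k\le\bar q^{\,s}/16$. Since $C=\{0\}$, this proves (ii).

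\textit{Statement (i).} Let $q$ be a large number and put $\tilde q_k=\max\{q_k,q\}$. Split the iteration indices into the maximal intervals $I_0,I_1,\dots$ on which $\lfloor\log\tilde q_k\rfloor$ is constant. Each interval is finite. Define $N_l$ by $4N_l=2^{\lfloor\log\tilde q_k\rfloor}$ for $k\in I_l$. Then
\begin{equation}
4N_l\le\tilde q_k\le8N_l\quad(k\in I_l),\qquad N_l\ge2^lq/8.
\end{equation}
In particular, the required lower bound on $N_l$ holds when $q$ is large.

At the first iteration of $I_l$, use $t^l$ with weight $1$. At any other $k\in I_l$ with $\Delta_k>1/2$, use $\hat t^{\,l}$ with weight $1$. At the remaining $k\in I_l$, give $\hat t^{\,l}$ the weight $\Delta_k$, and give the weight $1-\Delta_k$ to whichever of the strings $(1)$ and $(2)$ fixes $e_{l+1}$. Every $\Omega_k$ is fit. The schedule is admissible because $\tilde q_k=q_k$ for large $k$.

Start at $x^0=e_0$. The weight of $\hat t^{\,l}$ never exceeds $2\Delta_k$. By (\ref{eq:go}), (\ref{eq:stay}) and the convexity of the squared norm, for all $l$ and all $k\in I_l$,
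\begin{equation}
\|x^{k+1}-e_{l+1}\|^2\le\sum_{j=0}^\infty N_j^{-s}+16\sum_{j=0}^\infty\Delta_j\tilde q_j^{\,-s}.
\end{equation}
Both sums tend to zero as $q\to\infty$, the second by dominated convergence. Fix $q$ so that their total is at most $1/4$. Then the iterates produced in different intervals are at least $\sqrt2-1$ apart, and no subsequence converges in norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Statement (i) implies (ii) by Theorem \ref{thm:conv}, and (ii) implies (iii) by (\ref{eq:linreg}). If (i) fails, then $\sum_k\Delta_kq_k^{-s}<\infty$ for some $s<1$. Since $s_m\to1$, Theorem \ref{thm:div}(i) applies for large $m$, and (iii) fails.
\end{proof}

We end with a comment on a fixed number of sets. For $q_k=(k+1)^\gamma$ and constant $\Delta_k$, Theorem \ref{thm:conv} gives convergence when $\gamma(1-2/m)\le1$. For large $m$, Theorem \ref{thm:div} gives a counterexample when $\gamma s_m>1$. This proves (\ref{eq:gamma}). Theorem \ref{thm:div}(ii) shows in the same way that the exponent $1-2/m$ in the iteration bound (\ref{eq:k0}) cannot be replaced by any number smaller than $s_m$, whatever constant replaces $m^4$. We do not know whether the factor $\log m$, which comes from the binary codes in Lemma \ref{lem:refine}, can be removed, and our counterexamples say nothing about small $m$. Neither question affects the criterion of Theorem \ref{thm:main}.

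\end{document}
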